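# A short proof of Jongeneel's generalized global Hartman-Grobman theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a semiflow generated by a vector field that is locally Lipschitz away from an asymptotically stable equilibrium, whose basin of attraction avoids the boundary of the state space. Jongeneel showed that the basin has global continuous coordinates in which the dynamics read $\dot y=-y$ outside a ball if solutions are backward complete, and on an annulus otherwise. We prove both cases with one short construction, which needs neither a converse Lyapunov theorem nor Wilson's theorem on level sets. The only non-elementary input is the topological Poincaré theorem, which the original proof also uses.

## I. Introduction

The Hartman-Grobman theorem linearizes a flow near a hyperbolic equilibrium. For an asymptotically stable equilibrium, hyperbolicity is unnecessary. Following Coleman [1] and a sketch by Grüne, Sontag and Wirth [2], Kvalheim and Sontag [3] proved that the flow of a complete, uniquely integrable, continuous vector field is topologically conjugate to $\dot y=-y$ on the whole basin of such an equilibrium.

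Jongeneel [4, Thm. II.2] treated vector fields that may be discontinuous at the equilibrium, such as

$$\dot x=-x/\|x\|\quad\text{for }x\neq0,\qquad \dot x=0\quad\text{for }x=0. \tag{1}$$

Solutions of (1) reach the origin in finite time, so a conjugacy with $\dot y=-y$ can only hold away from that point. His theorem provides one outside a ball when solutions extend to all negative times, and on an annulus when they do not.

The proof in [4] obtains a smooth Lyapunov function from the converse theory for differential inclusions [5]–[7]. It identifies a level set with a sphere through Wilson's theorem [8] and the Poincaré theorem, and then assembles the coordinates piecewise from hitting times and values of the Lyapunov function. The arguments for flows in [3], and for smooth sinks in the recent work of Gasanov [9], also rest on a smooth converse theorem and on [8].

In this note we first slow the vector field down, outside the region to be linearized, until it is complete on the punctured basin. Integrating a cutoff function along the new flow gives a function $\tau$ that decreases at exactly unit rate. Its zero set meets each orbit once and lies in a coordinate shell where the vector field is unchanged. This location makes the zero set compact, lets us compare it directly with a round sphere, and yields both cases of the theorem.

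Several ingredients are borrowed. The final formula (8) is that of [2], [3], and is also the starting point of [4]. Completing a vector field by a change of time is classical [10], and a cutoff of this kind is used in [3] to deduce a local theorem from the global one. Building sections by integration along orbits goes back to Whitney [11]. For flows, uniform attraction and the product structure of a punctured basin are standard [12]. That the section is a homotopy sphere is Wilson's observation [8], which we verify directly. Our contribution is to combine these ideas so that the converse theory and the piecewise constructions are no longer needed.

*Notation.* We write $\|\cdot\|$ for the Euclidean norm, $B(0,r)\subset\mathbb R^n$ for the open ball of radius $r$, $\mathbb S^{n-1}$ for the unit sphere and $\mathrm{cl}$ for closure. The class $\mathcal K_\infty$ consists of the increasing homeomorphisms of $[0,\infty)$. A map is *proper* if preimages of compact sets are compact. Manifolds are Hausdorff and second countable.

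## II. Main result

Let $M$ be a smooth manifold of dimension $n\ge1$, possibly with boundary, and let $\varphi$ be a continuous semiflow on $M$. A point $x_*$ is *stable* if every neighbourhood $U$ of $x_*$ contains a neighbourhood from which trajectories never leave $U$. It is *asymptotically stable* if, in addition, all nearby trajectories converge to it. Its basin

$$B(x_*):=\{x\in M:\varphi^t(x)\to x_*\text{ as }t\to\infty\}$$

is then open and forward invariant.

**Assumption II.1.** *The point $x_*$ is asymptotically stable and $B(x_*)\cap\partial M=\varnothing$. While they lie in $N:=B(x_*)\setminus\{x_*\}$, the trajectories of $\varphi$ solve $\dot x=X(x)$, where $X$ is a locally Lipschitz vector field on $N$.*

This covers the setting of [4], because Filippov solutions are classical solutions wherever the vector field is continuous. We do not need $X$ to be bounded near $x_*$, nor $M$ to be closed in a Euclidean space.

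The condition on $\partial M$ is implicit in [4], and it is necessary: an open subset of $M$ that contains a boundary point is not homeomorphic to $\mathbb R^n$. If the basin of an interior equilibrium does meet $\partial M$, one can replace $M$ by the open set of points that converge to $x_*$ without touching $\partial M$.

We call $X$ *backward complete* if every solution in $N$ extends within $N$ to all negative times. Since a point that flows into $N$ belongs to $N$, this is the condition $(-\infty,0]\times N\subseteq\mathrm{dom}(\varphi)$ of [4].

Apart from basic facts about manifolds and ordinary differential equations, we use one result.

**Poincaré theorem.** *A compact topological $m$-manifold without boundary that is homotopy equivalent to $\mathbb S^m$ is homeomorphic to $\mathbb S^m$.*

This is classical for $m\le2$. It is due to Perelman for $m=3$ (see [13, Cor. 0.2], together with [14]), to Freedman for $m=4$ [15, Thm. 1.6], and to Newman for $m\ge5$ [16], after Smale's work on smooth manifolds. Remark II.2 explains why an input of this kind is unavoidable.

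**Theorem II.2** (Jongeneel [4]). *Let Assumption II.1 hold, let $r>0$, and define $\gamma_r\in\mathcal K_\infty$ by $\gamma_r(s):=\ln(1+s/r)$. There is a homeomorphism $h_r:B(x_*)\to\mathbb R^n$ with $h_r(x_*)=0$ such that*

$$h_r\circ\varphi^t\circ h_r^{-1}(y)=e^{-t}y,\qquad 0\le t\le\gamma_r(\|y\|-r), \tag{2}$$

*holds for the following $y$.*

*(I) If $X$ is backward complete, it holds whenever $\|y\|\ge r$.*

*(II) Otherwise, there is an $R>r$ such that it holds whenever $r\le\|y\|\le R$.*

*Proof.* Fix a smooth chart in $B(x_*)$ centered at $x_*$, and an open coordinate ball $D$ about $x_*$ with compact closure in the chart. Using stability twice, choose

- a continuous $\chi:B(x_*)\to[0,1]$, equal to $1$ near $x_*$, with compact support so small that trajectories starting in $\operatorname{supp}\chi$ stay in $D$;
- a closed coordinate ball $C\subset D$ about $x_*$, so small that trajectories starting in $C$ stay in $\{\chi=1\}$.

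Put $E:=B(x_*)\setminus C$ in case (I) and $E:=D\setminus C$ in case (II).

**Step 1: slow down outside $E$.** The shell $D\setminus C$ has compact closure in $N$, so there is a smooth proper function $f:N\to[0,\infty)$ that vanishes on it (multiply any smooth proper function by a cutoff). In case (I), reset $f$ to zero outside $D$, which preserves smoothness. In both cases $f=0$ on the open set $E$, and $f(x)\to\infty$ as $x\to x_*$. The vector field

$$Y:=\frac{X}{1+|df(X)|}$$

is locally Lipschitz on $N$ and equals $X$ on $E$.

Let $\xi:(a,b)\to N$, with $a<0<b$, be a maximal solution of $X$ in $N$. It becomes a solution of $Y$ in the new time $s(t):=\int_0^t\big(1+|(f\circ\xi)'(u)|\big)\,du$, and

$$|s(t)|\ \ge\ |t|+|f(\xi(t))-f(\xi(0))|.$$

The right side tends to infinity as $t\to b$, because $\xi(t)\to x_*$. It also does so as $t\to a$. Indeed, either $a=-\infty$, or we are in case (II), where $f$ is proper and $\xi(t)$ leaves every compact subset of $N$. Hence $Y$ generates a continuous flow $\psi:\mathbb R\times N\to N$ with the same oriented orbits as $X$.

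Attraction under $\psi$ is uniform: for every compact $K\subset B(x_*)$ and every neighbourhood $U$ of $x_*$,

$$\psi^t(K\cap N)\subset U\quad\text{for all large }t. \tag{3}$$

To see this, take an open neighbourhood $U'$ of $x_*$ from which trajectories never leave $U$. The open sets $U'$ and $\psi^{-t}(U'\cap N)$, $t>0$, cover $K$, and a finite subcover gives (3).

**Step 2: integrate the cutoff.** For $x\in N$, define

$$\tau(x):=\int_0^\infty\big(1-\chi(\psi^t(x))\big)\,dt-\int_{-\infty}^0\chi(\psi^t(x))\,dt. \tag{4}$$

Given a compact $Q\subset N$, apply (3) with $(K,U)=(Q,C)$ and with $(K,U)=(\operatorname{supp}\chi,\,B(x_*)\setminus Q)$. This shows that both integrands vanish for large $|t|$, uniformly in $x\in Q$. So $\tau$ is finite and continuous.

Replacing $x$ by $\psi^s(x)$ moves the common endpoint of the integrals from $0$ to $s$. As the two integrands add up to $1$, we get

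$$\tau(\psi^s(x))=\tau(x)-s. \tag{5}$$

For $x\in C\cap N$, the first integral in (4) is zero and the second is positive. For $x\notin D$, the past of $x$ misses $\operatorname{supp}\chi$, so the second is zero and the first is positive. Thus

$$\tau<0\ \text{ on }C\cap N,\qquad \tau>0\ \text{ on }N\setminus D. \tag{6}$$

The closed subset $L:=\tau^{-1}(0)$ of $N$ therefore lies in the shell $D\setminus C$ and is compact. By (5), the map $\rho(x):=\psi^{\tau(x)}(x)$ sends $x$ to the unique point of $L$ on its orbit, and

$$(\tau,\rho):N\to\mathbb R\times L \tag{7}$$

is a homeomorphism with inverse $(s,z)\mapsto\psi^{-s}(z)$.

**Step 3: $L$ is a sphere.** We work in the chart. Let $z\in L$. Then $Y(z)\ne0$ by (5). Let $H$ be the hyperplane through $z$ orthogonal to $Y(z)$. For some $\varepsilon>0$ and all $x$ near $z$, the function $t\mapsto\langle\psi^t(x)-z,Y(z)\rangle$ is strictly increasing on $[-\varepsilon,\varepsilon]$ and changes sign there. Its unique zero $\sigma(x)$ is thus continuous in $x$. The maps $x\mapsto\psi^{\sigma(x)}(x)$ from $L$ to $H$ and $\rho$ from $H$ to $L$ fix $z$. They are mutually inverse near $z$, since an orbit meets $L$ once and each of these short arcs meets $H$ once. So $L$ is a topological $(n-1)$-manifold without boundary.

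Let $q:D\setminus\{x_*\}\to\partial C$ be the radial projection. For $u\in[0,1]$, consider

$$L\ni z\mapsto\rho\big((1-u)z+u\,q(z)\big),\qquad \partial C\ni w\mapsto q\big(\psi^{u\tau(w)}(w)\big).$$

The second map is defined because $\tau(\psi^{u\tau(w)}(w))=(1-u)\tau(w)\le0$, so that $\psi^{u\tau(w)}(w)\in D$ by (6). These homotopies join $\mathrm{id}_L$ to $\rho\circ q$ and $\mathrm{id}_{\partial C}$ to $q\circ\rho$. Hence $L$ is homotopy equivalent to the sphere $\partial C$, and the Poincaré theorem gives a homeomorphism $P:L\to\mathbb S^{n-1}$.

**Step 4: conclusion.** Set $h_r(x_*):=0$ and

$$h_r(x):=r\,e^{\tau(x)}P(\rho(x)),\qquad x\in N. \tag{8}$$

By (7), $h_r$ maps $N$ homeomorphically onto $\mathbb R^n\setminus\{0\}$, and by (5), $h_r\circ\psi^t=e^{-t}h_r$ on $N$. By (3) with $K=L$, the inverse $h_r^{-1}$ is also continuous at $0$. It therefore maps the compact ball $\mathrm{cl}\,B(0,r)$ homeomorphically onto its image. This image contains $C$ by (6), so $h_r$ is continuous at $x_*$ and is a homeomorphism.

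In case (I), (6) shows that $h_r(E)$ contains $A:=\{\|y\|\ge r\}$. In case (II), the open set $h_r(E)$ contains the sphere $h_r(L)=\{\|y\|=r\}$, and hence an annulus $A:=\{r\le\|y\|\le R\}$ with $R>r$.

In either case, let $y\in A$. For $0\le t\le\ln(\|y\|/r)=\gamma_r(\|y\|-r)$ we have $e^{-t}y\in A$. So the curve $h_r^{-1}(e^{-t}y)=\psi^t(h_r^{-1}(y))$ stays in $E$, where $Y=X$. By uniqueness of solutions it equals $\varphi^t(h_r^{-1}(y))$, which is (2). $\qquad\blacksquare$

The change of time serves only to construct $h_r$. As in [4], identity (2) concerns the original semiflow in its original time.

**Remark II.1** (The region of linearization). The proof gives $h_r(\varphi^t(x))=e^{-t}h_r(x)$ along every trajectory segment in $E$. In case (I), the complement of $E$ can be placed in any neighbourhood of $x_*$ by shrinking $D$. In case (II), $E$ can be enlarged to any open set with compact closure in $N$, by choosing $f$ to vanish there. If $X$ is already complete on $N$, one can take $f=0$, and the conjugacy holds on the whole basin. This recovers the topological conjugacy of [3, Thm. 2] with $\dot y=-y$, for fields that are locally Lipschitz on $N$.

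**Remark II.2** (The topological input cannot be dropped). For $n=5$, case (I) implies Freedman's theorem that every smooth homotopy $4$-sphere $\Sigma$ is homeomorphic to $\mathbb S^4$. The argument is the topological counterpart of [3, Prop. 1]; see also [8].

By a theorem of Hirsch [17, Thm. 2], there is a smooth $V:\mathbb S^5\to[0,1]$ with exactly two critical points whose intermediate level sets are diffeomorphic to $\Sigma$. Apply case (I) to $X=-\nabla V$ at the minimum, and put $S:=h_r^{-1}(\{\|y\|=2r\})$. Every orbit in $N$ meets $S$, because it tends to $x_*$ in forward time and leaves every compact subset of the basin in backward time. It does so only once, because by (2) the map $h_r$ sends the past of a point of $S$ to an outward ray. Projection along orbits is thus a continuous bijection from the $4$-sphere $S$ to an intermediate level set, and hence a homeomorphism.

## III. Examples

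We carry out the construction for (1), once for each case of the theorem. In both examples $D=B(0,2)$ and $C=\mathrm{cl}\,B(0,\tfrac12)$. The cutoff is $\chi(x)=c(\|x\|)$, where $c$ equals $1$ on $[0,\tfrac12]$, is affine on $[\tfrac12,\tfrac32]$ and vanishes on $[\tfrac32,\infty)$.

### A. The whole space

On $M=\mathbb R^n$, the field (1) is backward complete. Take $f(x)=F(\|x\|)$, where $F$ is smooth and non-increasing on $(0,\infty)$, tends to infinity at $0$ and vanishes on $[\tfrac12,\infty)$. For $\|x\|\ge\tfrac12$, formula (4) gives

$$\tau(x)=\int_0^{\|x\|}(1-c(v))\,dv-\int_{\|x\|}^\infty c(v)\,dv=\|x\|-1 .$$

The quantity $\|x\|-F(\|x\|)$ decreases at unit rate along $\psi$, so (5) yields $\tau(x)=\|x\|-1-F(\|x\|)$ on all of $N$. Thus $L=\mathbb S^{n-1}$, and with $P$ the identity,

$$h_r(x)=r\,e^{\|x\|-1-F(\|x\|)}\frac{x}{\|x\|}.$$

For $\|x\|\ge1$, this agrees with the map computed in [4, Sec. III-A].

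### B. A bounded domain

On $M=B(0,3)$, solutions leave the domain in finite backward time, so we are in case (II). Take $f(x)=F(\|x\|)+G(\|x\|)$, where $G$ is smooth and non-decreasing on $(0,3)$, vanishes on $(0,2]$ and tends to infinity at $3$. The same computation gives

$$h_r(x)=r\,e^{\|x\|-1-F(\|x\|)+G(\|x\|)}\frac{x}{\|x\|},$$

and (2) holds with any $R\in(r,er)$. No choice of coordinates removes the need for an upper bound on $R$. Identity (2) requires some trajectory to keep moving for a time $\ln(R/r)$, whereas every trajectory here stops before time $3$.

## IV. Discussion

The proof replaces four parts of the argument in [4].

1. The smooth converse Lyapunov theorem for differential inclusions [5]–[7] is replaced by the change of time and the integral (4).
2. Wilson's theorem [8] is replaced by the direct argument of Step 3.
3. The three hitting-time maps, whose continuity is treated there by reference to [18], and the two piecewise definitions of the radial coordinate are replaced by the single function $\tau$.
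4. The construction of $\gamma_r$ as an infimum, with an appeal to Berge's maximum theorem, is replaced by the formula $\ln(1+s/r)$. This formula appears in [4] for the example (1).

Steps 2–4 also make it unnecessary to invoke the theorem for flows [3], which would bring back a converse theorem and [8]. One difference in the remaining input deserves mention. Our section $L$ is only shown to be a topological manifold, so we use the Poincaré theorem for topological manifolds, whereas the sections in [3] and [4] are smooth.

We make no claim about smoothness of $h_r$; see [3], [9] for that question. Nor does the argument cover semiflows without a generating vector field, since Step 3 uses one to show that $L$ is locally Euclidean. For merely continuous flows, the local sections obtained by Chewning and Owen [19] are generalized manifolds, to which the Poincaré theorem need not apply.
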